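# Pooling Bias Is the Exact Worst-Case Price of Multiple Robustness in Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiply robust estimator of the Average Treatment Effect (ATE) receives $K$ propensity score models and $L$ outcome models, and is not told which to trust. We determine the best guarantee it can give in terms of the errors of the best pair. We assume bounded outcomes, strict overlap, and models that obey the same bounds and are fitted on independent data. To the joint distribution of the errors of a pair we attach a number, its *pooling bias*. We construct an estimator whose mean absolute error is at most the smallest pooling bias among the $KL$ pairs, with leading constant one, plus $O(n^{-1/2}+\log(KL)/n)$. Conversely, once a second model of either type is present, any estimator that is uniformly consistent whenever one model is exact incurs the full pooling bias in the worst case. This holds separately for every error distribution that constant models can produce within the assumed bounds. The pooling bias can be positive when the doubly robust estimator is exactly unbiased. Because errors can cancel between the treatment arms, the marginal error distributions do not determine it, even up to a constant factor.

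## 1 | INTRODUCTION

Estimators of the Average Treatment Effect (ATE) usually start from fitted models for the treatment and the outcome. When these are neural networks, every hyperparameter setting gives another pair of fits, and the analyst does not know which pair gives the least biased effect estimate. Rostami and Saarela [1] propose to avoid the choice by passing all the fits to the Multiply Robust (MR) estimator of Han and Wang [2]. They state that MR inherits the convergence rate of its best model. They also describe a trade-off: Augmented Inverse Probability Weighting (AIPW) benefits from a product of two errors [3] but needs the right pair, while MR needs no choice but has a weaker guarantee. This raises the question of how much of the AIPW guarantee can be kept when the choice is avoided.

Earlier answers measure each model by the size of its error. Cui and Tchetgen Tchetgen [4] show that the oracle version of their selector attains the product of the best two rates, when each learner's error has one order of magnitude over most of the covariate space. Structure-agnostic lower bounds show that the product of $L_2$ errors is optimal over $L_2$ neighborhoods of a single pair [5, 6]. Recent work separates approximation error from the cost of searching a class of models [7], and has found the minimax rate in these terms for the partial linear model [8, 9]. These results hold up to constant factors and do not use the joint distribution of the errors.

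The goal of this paper is an exact answer for each joint error distribution, for bounded models fitted on independent data. We define the pooling bias $V$ of such a distribution. Under a range condition on the errors, no multiply robust estimator has worst-case error below $V$ in the limit (Theorem 3.1). A single estimator attains the smallest $V$ among all pairs, with leading constant one (Theorem 3.2). It is efficient, with a standard error that requires no model selection, when some pair is consistent, the smallest $V$ is $o(n^{-1/2})$, and $\log(KL)=o(\sqrt n)$. We give a sequence of problems in which these conditions hold while MR has error of order $n^{-1/4}/\log n$.

Several ingredients are borrowed. The lower bound hides variation at a scale finer than the sample can resolve, as in Robins and Ritov [10] and in [5, 6]. The optimization that defines $V$ is a Bayesian persuasion problem [11, 12]. When only the control outcome model errs, it is the covariance problem of Rayo and Segal [11], whose dual was described by monotone curves by Kramkov and Xu [13]. Our Lemma 3 adapts this duality; see also [14]. The estimator uses mirror averaging [15], a fixed point step as in defensive forecasting [16], and sequentially evaluated scores [17]. Calibration has previously been used to reduce the bias of such functionals [18, 19]. To our knowledge, the identification of $V$ as the statistical limit, and its attainment at the root-$n$ scale, are new.

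Section 2 gives the setting. Section 3 states the lower bound and constructs the estimator. Section 4 works out three examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 | BACKGROUND

### 2.1 | Problem Setup and Assumptions

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,A,W)\sim P$, with outcome $Y$, binary treatment $A$ and covariates $W$. Write
$$g=P(A=1\mid W),\qquad \omega=\frac{g}{1-g},\qquad Q_a=\mathbb E[Y\mid A=a,W].$$
The target is $\beta=\mathbb E[Q_1-Q_0]$, which equals the ATE under unconfoundedness and consistency.

The first step supplies propensity models $g^1,\dots,g^K$, with odds $\omega^k=g^k/(1-g^k)$, and outcome models $(Q^l_1,Q^l_0)$ for $l=1,\dots,L$. They are trained on independent data, and we treat them as fixed functions. A *problem* consists of $P$ and these models. Throughout, for a known constant $B\ge2$,
$$|Y|\le B,\qquad |Q_a^l|\le B,\qquad \omega,\ \omega^k\in[1/B,B].\tag{1}$$
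No smoothness is assumed, and the problem may change with $n$. The letters $c$ and $C$ denote positive constants that depend only on $B$.

### 2.2 | Doubly Robust Estimator

For working odds $\theta>0$ and a real number $s$, define
$$\psi(\theta,s;O)=AY(1+1/\theta)-(1-A)Y(1+\theta)-\{A-(1-A)\theta\}s.$$
Put $s^l(\theta)=Q_1^l/\theta+Q_0^l$ and $s^*(\theta)=Q_1/\theta+Q_0$, suppressing the argument $W$. The AIPW estimator for the pair $(k,l)$ is the sample mean of $\psi(\omega^k,s^l(\omega^k);O)$. Direct calculation gives
$$\mathbb E[\psi(\theta,s;O)\mid W]=Q_1-Q_0+(1-g)\,b(\theta,s),\qquad b(\theta,s)=(\theta-\omega)\{s-s^*(\theta)\}.\tag{2}$$
Let $\hat\beta^*$ be the sample mean of the oracle score $\psi^*=\psi(\omega,s^*(\omega);O)$. It is unbiased, and $\operatorname{Var}(\psi^*)$ is the nonparametric efficiency bound.

We record the errors of the pair $(k,l)$ as
$$y=(\rho,d_1,d_0)=\Big(\frac{\omega}{\omega^k},\ \ Q_1-Q_1^l,\ \ \omega^k(Q_0-Q_0^l)\Big).$$
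Their *error law* is the finite measure $\nu_{kl}(\cdot)=P(A=0,\ y\in\cdot\,)$. An exact pair has $y=(1,0,0)$. By (2), the bias of AIPW depends only on the error law. It equals
$$\int(\rho-1)(d_1+d_0)\,d\nu_{kl}.\tag{3}$$

## 3 | OPTIMAL MULTIPLY ROBUST ESTIMATION

### 3.1 | Pooling Bias

Write $D_y(x)=d_1/x+d_0$. For a nonzero finite measure $\nu$ with compact support in $(0,\infty)\times\mathbb R^2$, let
$$x_\nu=\frac{\int\rho\,d\nu}{\int d\nu},\qquad F(\nu)=\int(\rho-x_\nu)D_y(x_\nu)\,d\nu(y),$$
and set $F(0)=0$. The *pooling bias* of $\nu$ is
$$V(\nu)=\sup\Big\{\Big|\sum_zF(\nu_z)\Big|:\ \nu=\sum_z\nu_z\Big\},\tag{4}$$
where the supremum is over finite decompositions into nonnegative measures.

A decomposition pools the units into strata labeled by $z$. When the models are constants, $\sum_zF(\nu_z)$ is the error made by adjusting for $z$ instead of $W$; see (10) below. We write $V_{\min}=\min_{k,l}V(\nu_{kl})$.

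**Lemma 1.** Let $\nu$ be an error law under (1), and let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. With norms taken under $\nu$,
$$V(\nu)\le2\|\rho-1\|_p\big(B^2\|d_1\|_q+\|d_0\|_q\big),$$
$$V(\nu)\le2\|\rho-1\|_p\|d_1+d_0\|_q+2B^2\|\rho-1\|_{2p}^2\|d_1\|_q.$$

Thus $V$ vanishes if either model is exact, and it obeys all the Hölder product bounds at once. The second inequality shows that it also benefits from cancellation between the arms.

### 3.2 | Lower Bound

Suppose that $\nu$ has total mass in $(0,1)$, and define $t>0$ by $\int(1+t\rho)\,d\nu=1$. Call $\nu$ *admissible* if, on its support,
$$t,\ t\rho\in[1/B,B],\qquad |d_1|\le B,\qquad |d_0|\le tB.$$
This says that the constant models $\omega^1=t$ and $Q_a^1=0$ can have error law $\nu$ under (1). Every compactly supported $\nu$ as above is admissible when $B$ is large enough.

An estimator $T$ may use the sample and the entire model functions. Let $R_T(\nu)$ be the supremum of $\mathbb E|T-\beta|$ over problems with $\nu_{11}=\nu$. Let $R_T^0$ be the supremum over problems in which all models other than the first of each type are exact.

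**Theorem 3.1.** Let $(K,L)\ne(1,1)$. For every $n$, every estimator $T$ and every admissible $\nu$,
$$R_T(\nu)+R_T^0\ge V(\nu).$$
This remains true if $W$ is known to be uniform on $[0,1)$.

Requiring $R_T^0\to0$ is a weak form of uniform multiple robustness. The theorem shows that it already replaces the AIPW bias (3) by $V(\nu)$.

### 3.3 | An Estimator That Attains the Bound

The estimator averages AIPW scores whose arguments are chosen sequentially. One group of experts proposes changes that would lower the score, and another proposes changes that would raise it. The arguments are chosen so that neither group can gain much.

**Experts.** Set
$$J=[1/(2B),2B],\qquad I=[1/(2B^2),2B^2],\qquad\Gamma=8B^5,\qquad\tau=10B^7.$$
For each integer $m\ge0$ with $2^m\le\sqrt n$, divide $I$ into $2^m$ equal intervals. Let $\mathcal F_m$ contain the function $1-x$ and all functions $\lambda(x)=\Gamma x+u(x)$ such that:

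- $u$ is continuous, nonincreasing, and linear on each interval;
- the values of $u$ at the knots lie in $2^{-m}\mathbb Z\cap[-18B^7,18B^7]$.

There are at most $2^{N+M}$ nonincreasing sequences of length $N$ from $M$ values, so $\log|\mathcal F_m|\le C2^m$.

An expert is a tuple $j=(k,l,m,\lambda)$ with $\lambda\in\mathcal F_m$. Its prior weight is $\pi_j=2^{-m-1}/(KL|\mathcal F_m|)$. For each sign $\sigma=\pm1$ and each covariate value, it defines a curve
$$S_j^\sigma(\theta)=s^l(\theta)+\sigma\lambda(\theta/\omega^k)/\omega^k,\qquad\theta\in J.$$
Its *reply* to a point $(\theta,s)\in J\times\mathbb R$ is found by moving toward this curve along a line of slope $\sigma\tau$:
$$\theta_j^\sigma=\underset{\theta'\in J}{\arg\min}\,\big|s+\sigma\tau(\theta'-\theta)-S_j^\sigma(\theta')\big|,\qquad s_j^\sigma=s+\sigma\tau(\theta_j^\sigma-\theta).\tag{5}$$

**Sequential step.** For $i=1,\dots,n$ and each sign, form the probability weights
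$$p_{ij}^\sigma\propto\pi_j\exp\Big(\eta\sum_{i'<i}\Delta_{i'j}^\sigma\Big).$$
Here $\eta>0$ depends only on $B$ and is fixed in the proof of Lemma 2. At covariate value $W_i$, choose the lexicographically smallest $(\theta_i,s_i)$ whose replies $(\theta_{ij}^\sigma,s_{ij}^\sigma)$ satisfy
$$\sum_jp_{ij}^\sigma\theta_{ij}^\sigma=\theta_i\qquad\text{for both signs.}\tag{6}$$
Then use $(A_i,Y_i)$ to compute
$$\psi_i=\psi(\theta_i,s_i;O_i),\qquad\Delta_{ij}^\sigma=\sigma\{\psi_i-\psi(\theta_{ij}^\sigma,s_{ij}^\sigma;O_i)\}.$$
The estimator and its standard error are
$$\hat\beta=\frac1n\sum_i\psi_i,\qquad\widehat{\rm se}^{\,2}=\frac1{n^2}\sum_i(\psi_i-\hat\beta)^2.$$

**Lemma 2.** The procedure is well defined, and $|s_i|\le C$. For every expert $j=(k,l,m,\lambda)$ and both signs,
$$\mathbb E\Big(\sum_i\Delta_{ij}^\sigma\Big)_+\le C\{\log(KL)+2^m\}.$$

The next lemma finds an expert whose bias in one direction is controlled by $V$, wherever on its curve the reply falls.

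**Lemma 3.** Fix an error law $\nu$ under (1), a sign $\sigma$ and $\zeta>0$. There is a Borel function $0\le\phi\le C$ with $\int\phi\,d\nu\le V(\nu)+\zeta$ and the following property. For each $m$, with $h=2^{-m}$, some $\lambda\in\mathcal F_m$ satisfies
$$(\rho-x)\{\sigma D_y(x)-\lambda(x)\}\le\phi(y)+Ch\big\{|\rho-x|+|\sigma D_y(x)-\lambda(x)|\big\}+Ch^2$$
for all $x\in I$ and all error vectors $y$ allowed by (1).

To state the main upper bound, put
$$\xi=|\rho-1|+|d_1|+|d_0|,\qquad\kappa^2=\min_{k,l}\int\xi^2\,d\nu_{kl}.$$

**Theorem 3.2.** For all $n,K,L\ge1$ and every problem satisfying (1),
$$\mathbb E|\hat\beta-\hat\beta^*|\le V_{\min}+C\Big\{\sqrt{\frac\kappa n}+n^{-2/3}+\frac{\log(KL)}n\Big\}.\tag{7}$$
Consequently,
$$\mathbb E|\hat\beta-\beta|\le V_{\min}+C\Big\{\frac1{\sqrt n}+\frac{\log(KL)}n\Big\}.\tag{8}$$

The two theorems identify the smallest attainable oracle bound.

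**Corollary 1.** Let $K,L\ge2$, and let $U$ be any function of error laws that vanishes for exact pairs. Suppose some estimator satisfies
$$\mathbb E|T-\beta|\le\min_{k,l}U(\nu_{kl})+r_n\tag{9}$$
for all problems satisfying (1). Then $U(\nu)\ge V(\nu)-2r_n$ for every admissible $\nu$. The choice $U=V$ is attainable with $r_n=C\{n^{-1/2}+\log(KL)/n\}$.

*Proof.* Inequality (9) gives $R_T^0\le r_n$ and $R_T(\nu)\le U(\nu)+r_n$. Apply Theorems 3.1 and 3.2. □

**Corollary 2.** Consider a sequence of problems with $B$ fixed and $\operatorname{Var}(\psi^*)$ bounded away from zero. If $\kappa\to0$, $\sqrt nV_{\min}\to0$ and $\log(KL)=o(\sqrt n)$, then
$$\sqrt n(\hat\beta-\hat\beta^*)\xrightarrow{p}0,\qquad(\hat\beta-\beta)/\widehat{\rm se}\xrightarrow{d}N(0,1).$$

*Remark 1.* The pairs attaining $\kappa$ and $V_{\min}$ may differ, and neither has to be identified. By Lemma 1, the conditions on $\kappa$ and $V_{\min}$ hold if one pair has $L_2$ errors $o(n^{-1/4})$. They also hold if one pair has $d_1+d_0=0$ and $L_3$ errors $o(n^{-1/6})$.

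## 4 | EXAMPLES

In the first two examples, $0<\varepsilon\le1/2$ and $0<\delta\le1$, so the error laws are admissible.

### 4.1 | One Correct Model at Each Covariate Value

Let $\nu$ put mass $1/4$ on each of $(1+\varepsilon,0,0)$ and $(1,0,\delta)$. At every covariate value either the propensity model or the outcome model is exact, so AIPW is unbiased.

A part of $\nu$ with mass $M$, a fraction $v$ of which lies on the first point, has $F=-M\varepsilon\delta v(1-v)$. Hence $V(\nu)=\varepsilon\delta/8$, attained by pooling everything. By Theorem 3.1, an estimator cannot be uniformly consistent both for these problems and for those in which a second model is exact.

### 4.2 | Cancellation Between the Arms

**Proposition 1.** Let $\nu$ put mass $1/4$ on each of $(1+\varepsilon,\delta,-\delta)$ and $(1-\varepsilon,-\delta,\delta)$. Then AIPW is unbiased, and
$$V(\nu)=\frac{\varepsilon^2\delta}{2(1+\sqrt{1-\varepsilon})^2}.$$
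If $\nu'$ is obtained by reversing the sign of $d_0$, then $V(\nu')\ge\varepsilon\delta$.

The laws $\nu$ and $\nu'$ have the same three marginals and the same joint distribution of absolute errors. Yet for $\varepsilon=\delta=n^{-1/6}$ and fixed $K,L$, the first permits multiply robust estimation at rate $n^{-1/2}$, while the second forces $R_T(\nu')+R_T^0\ge n^{-1/3}$. No bound based only on the sizes of the separate errors is therefore sharp for every error law, even up to constants.

### 4.3 | The Empirical Likelihood MR Estimator

The MR estimator of [1, 2] gives treated unit $i$ the weight $1/\{n_1(1+\gamma^T\hat C_i)\}$. Here $n_1=\sum_iA_i$, and $\hat C_i$ holds the model predictions centered at their sample means. The vector $\gamma$ solves $\sum_iA_i\hat C_i/(1+\gamma^T\hat C_i)=0$ with positive weights. Controls are weighted in the same way.

For $n\ge3$, put $\alpha=n^{-1/2}$ and $v=1/\log n$, and consider the following problem, which satisfies (1) with $B=3$.

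- $W=0$ with probability $\alpha$. Otherwise $W=\pm1$ with equal probabilities.
- $g(0)=1/4$ and $g(\pm1)=1/2$.
- Controls have $Y=0$. Treated units have $Y\in\{-1,1\}$ with mean $vW$. Thus $\beta=0$.
- The only outcome model is zero. The propensity models are $g^1=1/2$ and $g^2=1/2-\chi/4$, where $\chi=\mathbf 1\{W=0\}+\sqrt\alpha\,W$.

**Proposition 2.** This sequence satisfies the conditions of Corollary 2. The MR weights exist with probability tending to one, but
$$n^{1/4}\log n\,(\hat\beta_{MR}-\beta)\xrightarrow{p}1-2^{-1/2}.$$

Here $g^1$ is exact outside a set of probability $n^{-1/2}$. So MR does not uniformly inherit the $L_1$ rate of its best model. By Lemma 1 and (8), $\hat\beta$ does, up to the remainder in (8).

## 5 | DISCUSSION

Rostami and Saarela [1] are right that avoiding model choice has a cost, but the product rate need not be part of it. What must be given up is the difference between the absolute AIPW bias (3) and the pooling bias (4), whenever the latter is larger. A second model can describe a pooled version of the population so well that the data cannot refute it. An estimator that trusts exact models must then report the effect in that pooled population. Theorem 3.2 shows that this is the only obstruction, up to the stated remainder.

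The optimality is among bounds that depend on a pair through its error law. Further information, such as smoothness, can permit smaller errors, since our least favorable distributions vary on a very fine scale. We do not claim that the dependence of the remainder on $K$ and $L$ is optimal in every regime. The estimator uses $\exp(O(\sqrt n))$ experts per pair and serves to prove attainability. A practical implementation, unbounded outcomes and weak overlap are left for future work.

## 6 | APPENDIX

*Proof of Lemma 1.* A decomposition of $\nu$ defines a measure on pairs $(y,z)$ under which $x=x_{\nu_z}$ is the conditional mean of $\rho$ given $z$. Hence $x\ge B^{-2}$. For every $r\in[1,\infty]$, Jensen's inequality gives $\|x-1\|_r\le\|\rho-1\|_r$, and so $\|\rho-x\|_r\le2\|\rho-1\|_r$. The sum in (4) is the integral of
$$(\rho-x)(d_1/x+d_0)=(\rho-x)(d_1+d_0)+(\rho-x)(1-x)d_1/x.$$
Hölder's inequality applied to the left side gives the first bound, and applied to the right side gives the second. □

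*Proof of Theorem 3.1.* Fix a decomposition $\nu=\sum_z\nu_z$ into nonzero parts, and write $x_z=x_{\nu_z}$. Take $\omega^1=t$ and $Q_a^1=0$. Associate with an error vector $y$ the distribution of $(A,Y)$ that has $Y\in\{-B,B\}$ and
$$\omega=t\rho,\qquad Q_1=d_1,\qquad Q_0=d_0/t.$$
Admissibility ensures that it exists and satisfies (1).

Let $W$ be uniform on $[0,1)$. Partition $[0,1)$ into intervals $I_z$ of lengths $\int(1+t\rho)\,d\nu_z$, and divide each into $N$ equal cells. Choose a Borel map $G_z$ that sends the uniform distribution on $[0,1)$ to the probability measure proportional to $(1+t\rho)\nu_z$.

Give each cell a shift in $[0,1)$, and let $\mathbf a$ be the vector of shifts. In a cell of $I_z$ with shift $a$, assign to the point at relative position $u$ the error vector $G_z(u+a\bmod1)$. This defines a distribution $P_{\mathbf a}$. Since $1-g=1/(1+t\rho)$, every $P_{\mathbf a}$ has $\nu_{11}=\nu$, and all have the same effect
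$$\beta=\int(1+t\rho)(d_1-d_0/t)\,d\nu.$$

Let $\bar P$ be the average of $P_{\mathbf a}$ over independent uniform shifts. On $I_z$ it has
$$\bar\omega=tx_z,\qquad\bar Q_1=\frac{\int\rho d_1\,d\nu_z}{x_z\int d\nu_z},\qquad\bar Q_0=\frac{\int d_0\,d\nu_z}{t\int d\nu_z}.$$
These functions satisfy (1). Use them for every model other than the first of each type, under both $P_{\mathbf a}$ and $\bar P$. The effect $\bar\beta$ under $\bar P$ satisfies
$$\bar\beta-\beta=\sum_z\int\Big\{(1+tx_z)\Big(\frac{\rho d_1}{x_z}-\frac{d_0}t\Big)-(1+t\rho)\Big(d_1-\frac{d_0}t\Big)\Big\}d\nu_z=\sum_zF(\nu_z).\tag{10}$$

Let $E$ be the event that $W_1,\dots,W_n$ fall in distinct cells. Each cell has length at most $1/N$, so $E$ has probability at least $1-n^2/N$. On $E$, different observations involve independent shifts. The average of $P_{\mathbf a}^n$ therefore agrees with $\bar P^n$ on $E$, and
$$R_T(\nu)+R_T^0\ge\mathbb E_{\bar P}\big[\mathbf 1_E\{|T-\beta|+|T-\bar\beta|\}\big]\ge\Big(1-\frac{n^2}N\Big)\Big|\sum_zF(\nu_z)\Big|.$$
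Let $N\to\infty$ and take the supremum over decompositions. □

*Proof of Lemma 2.* **Existence.** The difference quotients of $\sigma S_j^\sigma$ are at most $4B^3+\Gamma B^2\le9B^7$. Hence
$$H(\theta')=\sigma s+\tau(\theta'-\theta)-\sigma S_j^\sigma(\theta')\tag{11}$$
is continuous and increases with slope at least one. The reply minimizes $|H|$, so it is unique and continuous in $(\theta,s)$.

Write $\bar\theta^\sigma=\sum_jp_{ij}^\sigma\theta_j^\sigma$. The curves are uniformly bounded. So there is $C_0$ such that $(\bar\theta^+,\bar\theta^-)=(\min J,\max J)$ whenever $s\ge C_0$, with the order reversed whenever $s\le-C_0$. On $J\times[-C_0,C_0]$, consider
$$(\theta,s)\longmapsto\big((\bar\theta^++\bar\theta^-)/2,\ \ s+\bar\theta^+-\bar\theta^-\big),$$
with the second coordinate truncated to $[-C_0,C_0]$. By Brouwer's theorem this map has a fixed point. Points with $s=\pm C_0$ are not fixed, so the fixed point solves (6).

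All solutions of (6) lie in this rectangle. They are the zeros of a function that is continuous in $(\theta,s)$ and measurable in the data. Their lexicographic minimum therefore exists and is measurable with respect to $\mathcal H_i$, the $\sigma$-field generated by $O_1,\dots,O_{i-1},W_i$.

**Regret.** Put $t_j=\theta_{ij}^\sigma-\theta_i$. All points and replies lie in a bounded subset of $J\times\mathbb R$, on which $\psi$ is Lipschitz. Hence $|\Delta_{ij}^\sigma|\le C_1|t_j|\le2BC_1$ for some $C_1\ge1$ depending only on $B$. Set $\eta=1/(2BC_1^2)$.

For $\theta_i+t\in J$, the function $t\mapsto\sigma b(\theta_i+t,s_i+\sigma\tau t)$ has second derivative
$$2\tau+\frac{2\sigma Q_1\omega}{(\theta_i+t)^3}\ge2\tau-16B^5\ge2.$$
By (6), $\sum_jp_{ij}^\sigma t_j=0$. Since $1-g\ge1/(2B)$, identity (2) and strong convexity give
$$\sum_jp_{ij}^\sigma\,\mathbb E[\Delta_{ij}^\sigma\mid\mathcal H_i]\le-\frac1{2B}\sum_jp_{ij}^\sigma t_j^2.$$
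Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\sum_jp_{ij}^\sigma\,\mathbb E[e^{\eta\Delta_{ij}^\sigma}\mid\mathcal H_i]\le1+\Big(\eta^2C_1^2-\frac\eta{2B}\Big)\sum_jp_{ij}^\sigma t_j^2=1.$$
By induction, $\mathbb E\sum_j\pi_j\exp(\eta\sum_i\Delta_{ij}^\sigma)\le\sum_j\pi_j\le1$. Jensen's inequality now yields
$$\mathbb E\Big(\sum_i\Delta_{ij}^\sigma\Big)_+\le\eta^{-1}\log(1+1/\pi_j)\le C\{\log(KL)+2^m\}.\qquad\square$$

*Proof of Lemma 3.* Negating both outcome errors leaves $V$ unchanged, so we may take $\sigma=1$. Under (1), error vectors lie in
$$\mathcal K=[B^{-2},B^2]\times[-2B,2B]\times[-2B^2,2B^2].$$
For $y\in\mathcal K$, the function $D_y$ is $\Gamma$-Lipschitz on $I$ and bounded by $5B^3$. We first find $\phi$ and a function $\lambda_0$ such that $|\lambda_0|\le5B^3$, $\lambda_0(x)-\Gamma x$ is nonincreasing, and
$$(\rho-x)\{D_y(x)-\lambda_0(x)\}\le\phi(y)\qquad\text{for all }x\in I.\tag{12}$$

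**Finite support.** Let $\nu$ have positive masses at $y_1,\dots,y_r$, and identify measures on these points with vectors $\mu\in[0,\infty)^r$. Let $V_+(\mu)$ be the supremum of $\sum_zF(\mu_z)$ over finite decompositions of $\mu$. This function is finite, positively homogeneous and superadditive, hence concave. It has a supergradient $(\phi_1,\dots,\phi_r)$ at the interior point $\nu$. Homogeneity gives
$$\sum_i\phi_i\nu_i=V_+(\nu)\le V(\nu),\qquad F(\mu)\le\sum_i\phi_i\mu_i\quad\text{for all }\mu.$$
Point masses have $F=0$, so $\phi_i\ge0$.

If $\rho_{i'}<x<\rho_i$, take $\mu$ with masses $1/(\rho_i-x)$ at $y_i$ and $1/(x-\rho_{i'})$ at $y_{i'}$. Then $x_\mu=x$ and $F(\mu)=D_{y_i}(x)-D_{y_{i'}}(x)$. Therefore
$$D_{y_i}(x)-\frac{\phi_i}{\rho_i-x}\le D_{y_{i'}}(x)+\frac{\phi_{i'}}{x-\rho_{i'}}.\tag{13}$$
Define, with an empty maximum equal to $-\infty$,
$$\lambda_0(x)=\max\Big[-5B^3,\ \max_{i:\rho_i>x}\Big\{D_{y_i}(x)-\frac{\phi_i}{\rho_i-x}\Big\}\Big].$$
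This function has the required bound and monotonicity. With $\phi(y_i)=\phi_i$, inequality (12) holds at every support point: by definition if $\rho>x$, trivially if $\rho=x$, and by (13) and $D_y\ge-5B^3$ if $\rho<x$.

**General support.** Partition $\mathcal K$ into finitely many Borel cells of diameter at most $\zeta'$. Move the mass of each cell to one of its points, obtaining $\nu'$. Any decomposition of $\nu'$ lifts to one of $\nu$ by splitting each cell in the same proportions. Each mean $x_{\nu_z}$ moves by at most $\zeta'$, and the integrand of $F$ is Lipschitz in $(y,x)$. Hence $V(\nu')\le V(\nu)+C\zeta'$.

Use the function $\lambda_0$ constructed for $\nu'$, and put $\phi=\phi_i+C\zeta'$ on the cell containing $y_i$. The left side of (12) is bounded by a constant. Truncate $\phi$ at that constant, and give $\phi$ that value on cells of zero mass. Then (12) holds on all of $\mathcal K$. For small enough $\zeta'$, we have $\int\phi\,d\nu\le V(\nu)+\zeta$.

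**Approximation.** Put $u_0(x)=\lambda_0(x)-\Gamma x$. Round its values at the knots down to multiples of $h$, and interpolate linearly to obtain $u$. Then $\lambda(x)=\Gamma x+u(x)$ belongs to $\mathcal F_m$.

Complete the graph of $\lambda_0$ by vertical segments at its jumps. Inequality (12) passes to one-sided limits and is affine in the value of $\lambda_0$. So it holds at every point of the completed graph.

Between two adjacent knots, $u(x)$ is within $h$ of a number lying between the two knot values of $u_0$. The completed graph of $u_0$ attains that number between those knots. Thus $(x,\lambda(x))$ is within $Ch$ of the completed graph of $\lambda_0$. Moving between the two points changes each factor on the left of (12) by at most $Ch$, which proves the lemma. □

We next record two facts about replies. Define
$$e(\theta,s)=|\theta-\omega|+|s-s^*(\theta)|.$$
Since $s^*$ is $4B^3$-Lipschitz on $J$, this is within constant factors of the Euclidean distance to $(\omega,s^*(\omega))$. At $W_i$, write $e_i$ for its value at $(\theta_i,s_i)$. Write $e_{ij}^\sigma$ and $b_{ij}^\sigma$ for the values of $e$ and $b$ at the reply. Put $x=\theta_{ij}^\sigma/\omega^k\in I$, and let $y$ be the error vector at $W_i$ of the expert's pair. Then
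$$\sigma b_{ij}^\sigma\le(\rho-x)\{\sigma D_y(x)-\lambda(x)\},\tag{14}$$
$$c\,e_{ij}^\sigma\le|\rho-x|+|\sigma D_y(x)-\lambda(x)|\le C\,e_{ij}^\sigma.\tag{15}$$

To check these, note that $\theta_{ij}^\sigma-\omega=\omega^k(x-\rho)$ and
$$S_j^\sigma(\theta_{ij}^\sigma)-s^*(\theta_{ij}^\sigma)=\{\sigma\lambda(x)-D_y(x)\}/\omega^k.$$
If the reply lies on the curve, both claims follow, with equality in (14). Otherwise the function $H$ in (11) is positive throughout and the reply is at $\min J$, or it is negative throughout and the reply is at $\max J$. The left side of (14) minus the right side is then $(\theta_{ij}^\sigma-\omega)H(\theta_{ij}^\sigma)\le0$. In this case $|\theta_{ij}^\sigma-\omega|\ge1/(2B)$ and all quantities are bounded, so (15) holds too.

**Lemma 4.** Under (1), $n^{-1}\sum_i\mathbb Ee_i^2\le C\{\kappa^2+\log(2KL)/n\}$.

*Proof.* Take the expert $j$ with $m=0$, $\lambda(x)=1-x$ and the pair attaining $\kappa$. Since $|D_y(x)|\le C\xi$, inequality (14) gives
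$$\sigma b_{ij}^\sigma\le-(\rho-x)^2+(\rho-x)\{\sigma D_y(x)+\rho-1\}\le-\tfrac12(\rho-x)^2+C\xi^2.$$
By (15), $e_{ij}^\sigma\le C(|\rho-x|+\xi)$. Hence $\sigma b_{ij}^\sigma\le-c(e_{ij}^\sigma)^2+C\xi^2$.

The score $\psi_i$ cancels in $\Delta_{ij}^++\Delta_{ij}^-$. By (2) and Lemma 2,
$$C\log(2KL)\ge-\sum_{i,\sigma}\mathbb E\big[\{1-g(W_i)\}\sigma b_{ij}^\sigma\big]\ge c\sum_{i,\sigma}\mathbb E(e_{ij}^\sigma)^2-Cn\kappa^2.$$
Finally, $(\theta_i,s_i)$ is the intersection of the lines of slopes $\tau$ and $-\tau$ through the two replies. Therefore $e_i\le C(e_{ij}^++e_{ij}^-)$. □

*Proof of Theorem 3.2.* Put
$$a_n=\min\big\{1,\ \kappa+n^{-1/3}+\sqrt{\log(KL)/n}\big\}.$$
Choose $m$ with $2^m\le\sqrt{na_n}<2^{m+1}$. Because $a_n^3\ge1/n$, the mesh $h=2^{-m}$ satisfies $h\le2/\sqrt{na_n}\le2a_n$.

Fix a sign $\sigma$ and a pair attaining $V_{\min}$. Apply Lemma 3 with $\zeta=1/n$, and let $j$ be the resulting expert. Let $\phi_i$ be $\phi$ evaluated at the pair's error vector at $W_i$. By (14) and (15),
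$$\sigma b_{ij}^\sigma\le\phi_i+Che_{ij}^\sigma+Ch^2.\tag{16}$$
Lemma 1 gives $V_{\min}\le C\kappa^2$. Together with Lemma 4 and boundedness, this yields
$$\mathbb E\phi_i\le Ca_n^2,\qquad\frac1n\sum_i\mathbb Ee_i^2\le Ca_n^2.$$

**The reply is close to the truth.** Abbreviate the reply as $(\theta',s')$, and put $t=|\theta'-\omega|$. By (5),
$$\sigma\{s'-s^*(\theta')\}=\tau(\theta'-\omega)-\sigma\{s^*(\theta')-s^*(\omega)\}+\big[\sigma\{s_i-s^*(\omega)\}-\tau(\theta_i-\omega)\big].$$
In absolute value, the second term is at most $\tau t/2$ and the bracket is at most $Ce_i$. Thus
$$\sigma b_{ij}^\sigma\ge\tau t^2/2-Cte_i,\qquad e_{ij}^\sigma\le C(t+e_i).$$
Combining these with (16) gives $(e_{ij}^\sigma)^2\le C(\phi_i+e_i^2+h^2)$. Therefore
$$\frac1n\sum_i\mathbb E(e_{ij}^\sigma)^2\le Ca_n^2.\tag{17}$$

**Error decomposition.** Define
$$M_i=\sigma\{\psi(\theta_{ij}^\sigma,s_{ij}^\sigma;O_i)-\psi_i^*\}-\{1-g(W_i)\}\sigma b_{ij}^\sigma.$$
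By (2), these are martingale differences, and $|M_i|\le Ce_{ij}^\sigma$. Using (16),
$$\sigma(\hat\beta-\hat\beta^*)\le\frac1n\sum_i\Delta_{ij}^\sigma+\frac1n\sum_iM_i+\frac1n\sum_i\{1-g(W_i)\}\phi_i+\frac Cn\sum_i(he_{ij}^\sigma+h^2).$$
We bound the four terms in turn.

1. By Lemma 2, the positive part of the first has expectation at most $C\{\log(KL)/n+\sqrt{a_n/n}\}$.
2. By orthogonality and (17), the second has $L_2$ norm at most $Ca_n/\sqrt n$.
3. The third is an average of independent terms. Its mean is at most $V_{\min}+1/n$, and its variance is at most $C\,\mathbb E\phi_1/n\le Ca_n^2/n$.
4. By (17), the fourth has expectation at most $Cha_n\le C\sqrt{a_n/n}$.

Since $1/n\le\sqrt{a_n/n}$ and $a_n\le1$, it follows that
$$\mathbb E\{\sigma(\hat\beta-\hat\beta^*)-V_{\min}\}_+\le C\big\{\sqrt{a_n/n}+\log(KL)/n\big\}.$$
Apply this for both signs, and use $|x|\le V_{\min}+(x-V_{\min})_++(-x-V_{\min})_+$. The weighted arithmetic-geometric mean inequality gives
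$$n^{-1/2}\{\log(KL)/n\}^{1/4}\le n^{-2/3}+\log(KL)/n,$$
and (7) follows. Finally, $\kappa\le C$ and $\mathbb E|\hat\beta^*-\beta|\le C/\sqrt n$, which gives (8). □

*Proof of Corollary 2.* The first claim follows from (7). The oracle scores are uniformly bounded, so the Lindeberg central limit theorem applies to them, and their sample variance is consistent. By Lemma 4,
$$\frac1n\sum_i\mathbb E(\psi_i-\psi_i^*)^2\le\frac Cn\sum_i\mathbb Ee_i^2\to0.$$
Hence $n\,\widehat{\rm se}^{\,2}/\operatorname{Var}(\psi^*)\to1$ in probability. Slutsky's lemma completes the proof. □

*Proof of Proposition 1.* AIPW is unbiased by (3), because $d_1+d_0=0$. A part of $\nu$ with mass $M$ and mean odds ratio $1+\varepsilon v$, where $|v|\le1$, has
$$F=M\varepsilon^2\delta f(v),\qquad f(v)=-\frac{v(1-v^2)}{1+\varepsilon v}.$$
Decompositions correspond exactly to families with $\sum_zM_z=1/2$ and $\sum_zM_zv_z=0$.

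For $0<u<1$, the Cauchy–Schwarz inequality gives
$$\frac{1-\varepsilon u}{u(1-u)}=\frac1u+\frac{1-\varepsilon}{1-u}\ge(1+\sqrt{1-\varepsilon})^2=:\frac1{c_\varepsilon},$$
with equality at $u_*=1/(1+\sqrt{1-\varepsilon})$. Since $f\le0$ on $[0,1]$, it follows that $f(v)\le c_\varepsilon(1-v)$ on $[-1,1]$, with equality at $v=-u_*$ and $v=1$. Also $-f(v)\le(1+v)/4\le c_\varepsilon(1+v)$.

Summing over the parts gives $V(\nu)\le c_\varepsilon\varepsilon^2\delta/2$. The decomposition into two parts with $v=-u_*$ and $v=1$ attains this value. For $\nu'$, the trivial decomposition gives $F(\nu')=\varepsilon\delta$. □

*Proof of Proposition 2.* For the first pair, $\|\rho-1\|_1=O(\alpha)$, $|d_1|\le v$ and $d_0=0$. Hence $\kappa\to0$, and Lemma 1 gives $V_{\min}=O(\alpha v)=o(n^{-1/2})$. Also $\operatorname{Var}(\psi^*)\to2$. So Corollary 2 applies.

Constant models contribute zero coordinates to $\hat C_i$. Put $X_i=\chi(W_i)-\bar\chi$, where $\bar\chi$ is the sample mean. After rescaling $\gamma$, the equation for the treated weights is
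$$G_n(\gamma):=\frac1{n\alpha}\sum_i\frac{A_iX_i}{1+\gamma X_i}=0.$$
Since $\mathbb E\chi=\alpha$, $\mathbb E\chi^2\le2\alpha$ and $n\alpha\to\infty$, we have $\bar\chi=\alpha\{1+o_p(1)\}$. With probability tending to one, all denominators exceed $1/4$ for $\gamma\in[-1/2,0]$.

Fix $\gamma$ in this interval. There are $(n\alpha/4)\{1+o_p(1)\}$ treated units with $W_i=0$, and they have $X_i=1+o_p(1)$. For the remaining units, uniformly in $i$,
$$\frac{X_i}{1+\gamma X_i}=X_i-\gamma X_i^2+O_p(\alpha^{3/2}).$$
Over these units,
$$\sum A_iX_i=O_p(\sqrt{n\alpha})-\frac{n\alpha}2\{1+o_p(1)\},\qquad\sum A_iX_i^2=\frac{n\alpha}2\{1+o_p(1)\}.$$
Consequently,
$$G_n(\gamma)\xrightarrow{p}\frac1{4(1+\gamma)}-\frac{1+\gamma}2.$$
The limit changes sign at $2^{-1/2}-1\in(-1/2,0)$. The function $G_n$ is continuous and strictly decreasing on the interval where the treated weights are positive. So a unique root $\hat\gamma$ exists there with probability tending to one, and $\hat\gamma\to2^{-1/2}-1$ in probability.

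Among controls, $X_i$ takes both signs with probability tending to one. Their weights then exist, and the estimated control mean is zero.

The treated weights depend only on $(A_i,W_i)_{i\le n}$ and are uniformly $O_p(1/n)$. The outcome noise therefore contributes $O_p(n^{-1/2})$, and
$$\hat\beta_{MR}=\frac v{n_1}\sum_iA_iW_i\{1-\hat\gamma X_i+O_p(\alpha)\}+O_p(n^{-1/2})=-\hat\gamma v\sqrt\alpha\,\{1+o_p(1)\}+O_p(n^{-1/2}).$$
Dividing by $v\sqrt\alpha=n^{-1/4}/\log n$ proves the claim. □
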